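# Uniform rates that adapt to the error distribution for a refined $L_1$-wavelet method in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Median-based smoothers withstand heavy tails, but they use the error distribution only near its median. We study fixed-design regression with i.i.d. errors, design gaps $O(1/n)$ and a continuous, compactly supported scaling function. For a Hölder continuous signal and an error density that is continuous and positive near the median, we first obtain a uniform Bahadur representation and the exact order of the uniform error of the boundary-corrected $L_1$-wavelet estimator. We then refine this estimator and prove an oracle inequality that holds for every error distribution.

The refined estimator uses neither the error distribution nor the Hölder smoothness $s$, which may be any number up to the order of the wavelet. Up to an additive constant, it recovers the signal at a uniform rate that is never slower than $(\log n/n)^{s/(2s+1)}$, and equals $(\log n/n)^{s/(s+1)}$ for uniform, exponential or Pareto errors. This rate is minimax, logarithm included, for each log-concave error density and each density with finite Fisher information, even among estimators that know the density. Under the above condition at the median, the additive constant costs a further $O_p(n^{-1/2})$.

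**MSC:** 62G08; 62G20; 62G35

**Keywords:** $L_1$-wavelet; Nonparametric regression; Bahadur representation; Uniform rate of convergence; Adaptation; Minimax lower bound

## 1 Introduction

Suppose that a function $g$ on $[0,1]$ is to be recovered from the observations

$$y_i=g(t_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $0\le t_1\le\dots\le t_n\le1$ are fixed and the $\epsilon_i$ are i.i.d. with an unknown distribution function $F$. No moments are assumed.

Zhou and Zhu [1] combined least absolute deviations with the wavelet weights of Antoniadis et al. [2]. They considered errors with a continuous positive density near their median $0$, and signals in the Sobolev space $\mathcal H^\nu$ that are Lipschitz of order $\gamma$. Their main theorem states a Bahadur representation and, at resolution level $m$, the bound

$$\sup_{t}|\hat g(t)-g(t)|=O_p\Big\{\sqrt{2^m/n}\,\log n+n^{-\gamma}+\eta_m\Big\}. \tag{1.2}$$

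Here $\eta_m$ is $2^{-m(\nu-1/2)}$, $\sqrt m\,2^{-m}$ or $2^{-m}$, according as $1/2<\nu<3/2$, $\nu=3/2$ or $\nu>3/2$. This bound is never of smaller order than $n^{-1/3}$.

More is known for other robust smoothers. Uniform Bahadur representations and rates are given by Kong et al. [3] and Guerre and Sabbah [4] for local polynomials, and by Cattaneo et al. [5] for partitioning estimators. Brown et al. [6] adapted to smoothness by thresholding the wavelet coefficients of local medians. The benchmark for uniform error at smoothness $s$ is Stone's rate $(\log n/n)^{s/(2s+1)}$ [7]. Adaptation to a regular error density, as in Linton and Xiao [8], improves constants but not rates.

Stone's rate is optimal for Gaussian errors. It is too slow, however, for many error laws that the assumptions of [1] allow. When the errors are known to be one-sided, with power behavior at the endpoint, faster rates were obtained by Jirak et al. [9], who also adapt to the power, and by Drees et al. [10]. The $\rho$-estimators of Baraud et al. [11] can exploit irregular error densities, with guarantees in an averaged Hellinger distance. For a single location parameter and certain symmetric laws, Kao et al. [12] and Compton and Valiant [13] adapt to the best rate up to logarithmic factors. Feng et al. [14] learn the best convex loss in linear regression. We know of no earlier estimator that attains the minimax uniform rate in (1.1) for regular and irregular error laws simultaneously.

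We first sharpen the theorem of [1] for the $L_1$-wavelet estimator itself. The result shows that this estimator cannot beat Stone's rate for any error law that the theorem covers, so faster rates require a change of estimator. We keep the wavelet weights and correct the $L_1$ fit with all monotone scores, rather than with the sign score alone. Our main results are an oracle inequality for this refined estimator, valid for every $F$, and a lower bound over Hölder balls. For estimation up to an additive constant, the two match whenever the error density is log-concave, has finite Fisher information, or is monotone on a half-line that carries it.

Section 2 constructs the estimators. Section 3 states their properties, and Sect. 4 contains the proofs.

## 2 $L_1$-wavelet estimation and its refinement

Let $\phi$ be a continuous orthonormal scaling function supported in $[0,q]$, with $q$ an integer. Fix $m_0$ with $2^{m_0}\ge2q$. For $m\ge m_0$, let $V_m$ be the span of the restrictions to $[0,1]$ of $\phi(2^m\cdot-k)$, $k\in\mathbb Z$. These spaces are nested. Let $P_m$ be the orthogonal projection of $L^2[0,1]$ onto $V_m$, and let $E_m(t,x)$ be its kernel.

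Divide $[0,1]$ at the midpoints of consecutive design points into intervals $A_1,\dots,A_n$. The $L_1$-wavelet estimator is any global minimizer

$$\hat g_m(t)\in\operatorname*{argmin}_a\sum_{i=1}^n w_i(t)|y_i-a|,\qquad w_i(t)=\int_{A_i}E_m(t,x)\,dx. \tag{2.1}$$

The weights sum to one, so a minimizer exists. Some weights may be negative, so the criterion need not be convex.

For $q2^{-m}\le t\le1-q2^{-m}$, this is exactly the estimator of [1]. Near the endpoints we have used Meyer's correction [15]. Without it, the total weights at $t=0$ and $t=1$ add up to one, instead of each being one.

We now define the refinement. Write $\operatorname{osc}(v)=\sup v-\inf v$ and $\Lambda=\sup_{m,t}\int_0^1|E_m(t,x)|\,dx$. By Lemma 4.1, there is an integer $K$, depending only on $\phi$, such that

$$|u(t)-u(t')|\le\frac{\operatorname{osc}(u)}{32\Lambda}\qquad\text{for }u\in V_m,\quad |t-t'|\le2^{-m}/K. \tag{2.2}$$

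Split $[0,1]$ into $K2^m$ equal bins $I_1,I_2,\dots$. Let $n_m$ be the smallest number of design points in a bin. Put

$$\lambda=256\log n,\qquad \mathcal M=\{m\ge m_0:n_m\ge\lambda\}.$$

We take $n$ large enough that $\mathcal M$ is not empty. For $z\in\mathbb R^n$, let $z^{(j)}$ consist of the entries at the first $n_m$ design points of $I_j$.

**Comparing two bins.** Let $\Psi$ be the set of nondecreasing functions $\psi:\mathbb R\to[-1,1]$. It contains the $L_1$ score $\operatorname{sign}(\cdot)$, its translates and their mixtures. For vectors $x,x'$ of equal length, put

$$T(x,x')=\sup_{\psi\in\Psi}\sum_i\Big\{2-\big(1-\psi(x_i)\big)^2-\big(1+\psi(x_i')\big)^2\Big\}. \tag{2.3}$$

This rank statistic is computed by isotonic regression of the sample labels $\pm1$ on the pooled observations. That device comes from inference under likelihood ratio ordering [16].

The statistic is nondecreasing in each $x_i$, nonincreasing in each $x_i'$, and invariant under a common shift. Inverting it in the manner of Lehmann [17], we set

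$$U_{jk}(z)=\inf\{\theta:T(z^{(k)}+\theta,z^{(j)})>\lambda\}\quad(j\ne k),\qquad U_{jj}(z)=0. \tag{2.4}$$

These numbers are finite for $m\in\mathcal M$, since the statistic runs from $0$ to $2n_m$ as $\theta$ increases. The number $U_{jk}$ is an upper confidence bound for the shift of bin $j$ relative to bin $k$.

**Correcting the fit.** For $u\in V_m$, let $y-u$ denote the vector of residuals $y_i-u(t_i)$. Define

$$u^+(t)=u(t)+\sum_jU_{j1}(y-u)\int_{I_j}E_m(t,x)\,dx,\qquad Q(u)=\max_{j,k}U_{jk}(y-u). \tag{2.5}$$

Start from $u=\sum_j\hat g_m(x_j)\int_{I_j}E_m(\cdot,x)\,dx$, where $x_j$ is the midpoint of $I_j$. (Our bounds hold for any starting point in $V_m$.) Replace $u$ by $u^+$ as long as

$$Q(u)>n^{-l}\quad\text{and}\quad Q(u^+)\le Q(u)/2,$$

where $l$ is the order of $\phi$ in (A3) below. This stops after finitely many steps. Call the result $u_m$, and put $Q_m=Q(u_m)$.

**Choosing the resolution and the level.** Following the idea of Goldenshluger and Lepski [18], let $\hat m$ minimize over $\mathcal M$

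$$\Gamma_m=2Q_m+\max_{m'\in\mathcal M,\ m'\ge m}\big[\operatorname{osc}(u_m-u_{m'})-2Q_{m'}\big]_+ .$$

A last $L_1$ fit fixes the additive constant. With $\operatorname{med}$ denoting the lower sample median, the refined estimator is

$$\tilde g=u_{\hat m}+\operatorname{med}_i\{y_i-u_{\hat m}(t_i)\}. \tag{2.6}$$

## 3 Asymptotic properties

The error law enters our bounds through the population version of (2.3). For $\theta\ge0$, let

$$D_F(\theta)=\sup_{\psi\in\Psi}E\Big\{2-\big(1-\psi(\epsilon_1+\theta)\big)^2-\big(1+\psi(\epsilon_1)\big)^2\Big\}.$$

Put $\omega_F(z)=\inf\{\theta>0:D_F(\theta)>z\}$, with $\inf\emptyset=\infty$. If $F$ has a density $f$, write

$$H^2(\theta)=\int\big(\sqrt{f(x-\theta)}-\sqrt{f(x)}\big)^2dx.$$

The errors are i.i.d. throughout. Each result uses only some of the following conditions.

- **(A1)** $F(0)=1/2$, and $F$ has a continuous positive density $f$ near $0$.
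- **(A2)** $|g(t)-g(t')|\le C_g|t-t'|^\gamma$ for fixed $C_g$ and $\gamma\in(0,1]$. The function $g$ may depend on $n$.
- **(A3)** $\phi$ is as in Sect. 2, and its integer translates reproduce the polynomials of degree less than $l$, for an integer $l\ge1$.
- **(A4)** $\max_{0\le i\le n}(t_{i+1}-t_i)\le C_0/n$, where $t_0=0$ and $t_{n+1}=1$.
- **(A5)** $m\to\infty$ and $m2^m/n\to0$.
- **(A6)** $F$ has a density, and $H^2(\theta)\le C_FD_F(\theta)$ for all small $\theta>0$.

*Remark 3.1* Condition (A1) is the error assumption of [1]. Condition (A2) holds for every $g\in\mathcal H^\nu$ with $\nu>1/2$. The Daubechies scaling function of order $l\ge2$ satisfies (A3). Condition (A5) holds whenever the bound (1.2) tends to zero.

Condition (A6) is needed only for the lower bound. By Lemma 4.3, it holds for log-concave densities, for densities with finite Fisher information, and for densities that are monotone on a half-line carrying them.

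Let $\|\cdot\|$ be the supremum norm on $[0,1]$. Let $\Sigma(s,R)$ be the class of functions whose derivative of order $k=\lceil s\rceil-1$ is Hölder continuous with exponent $s-k$ and constant $R$. Put

$$\rho=\sqrt{m2^m/n},\qquad \Delta=2^{-m\gamma},\qquad \delta_f(x)=\sup_{|z|\le x}|f(z)-f(0)|,$$

and define the deterministic bias

$$\beta(t)=\frac1{f(0)}\sum_iw_i(t)\Big\{\tfrac12-F\big(g(t)-g(t_i)\big)\Big\}.$$

We begin with the unrefined estimator.

**Theorem 3.1** *Suppose that (A1)–(A5) hold. There are constants $c,C>0$ for which the following holds with probability tending to one.*

(i) (*Uniform Bahadur representation*)

$$\hat g_m(t)-g(t)=\beta(t)+\frac1{2f(0)}\sum_iw_i(t)\operatorname{sign}(\epsilon_i)+R_n(t),$$

*where*

$$\|R_n\|\le C\Big\{\rho(\rho+\Delta)^{1/2}+(\rho+\|\beta\|)\,\delta_f\big(C(\rho+\Delta)\big)\Big\}=o(\rho+\|\beta\|).$$

(ii) (*Exact order of the error*)

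$$c(\rho+\|\beta\|)\le\|\hat g_m-g\|\le C(\rho+\|\beta\|).$$

*Moreover, $\|\beta\|=O(\eta_m)$ for fixed $g\in\mathcal H^\nu$. If $1<s\le l$, $g\in\Sigma(s,R)$ is fixed, and $F$ has Hölder smoothness $s$ near $0$, then $\|\beta\|=O(2^{-ms}+n^{-1})$.*

*Remark 3.2* Part (ii) replaces $\log n$ in (1.2) by $\sqrt m$. For smooth $F$ it also removes the saturation at $\nu=3/2$.

It shows the limit of (2.1) as well. Let $g\in\Sigma(s,R)$ be a smooth bump of width $a2^{-m}$ and height $b\asymp(a2^{-m})^s$. At its peak, the design points inside the bump have total absolute weight $O(a+2^m/n)$. Hence $\|\beta\|\ge b/2$ for small fixed $a$ and large $n$. Under (A1) and (A5), the worst-case error is therefore at least of order

$$\rho+2^{-ms}\gtrsim(\log n/n)^{s/(2s+1)}.$$

*Remark 3.3* The representation printed in [1] has a minus sign before the linear term. Even with the sign corrected, its remainder bound cannot hold in general.

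To see this, take $g=0$, errors uniform on $[-1/2,1/2]$, an equispaced design, $t=1/2$ and $N=n2^{-m}\asymp n^{1/2}$. That bound would give $\hat g_m(t)-Z=O_p(1/N)$, where $Z=\frac12\sum w_i\operatorname{sign}(\epsilon_i)$. The score $S(\theta)=\sum w_i(1\{\epsilon_i>\theta\}-\frac12)$ changes sign at $\hat g_m(t)$. Given the signs, only $O_p(1)$ errors with $w_i\ne0$ lie within $O(1/N)$ of $Z$. So we would have $S(Z)=O_p(1/N)$.

With probability bounded away from zero, however, $N^{-1/2}\le Z\le2N^{-1/2}$ and $\sum_{\epsilon_i>0}w_i^2\asymp1/N$. Given such signs, $S(Z)$ is a sum of independent terms of size $O(1/N)$, with total variance of order $N^{-3/2}$. The Berry–Esseen theorem then rules out $S(Z)=O_p(1/N)$.

Our main results concern $\tilde g$. Let $d_m(g)=\min_{u\in V_m}\|g-u\|$.

**Theorem 3.2** (Oracle inequality) *Suppose that (A3) and (A4) hold. There is a constant $C$, depending only on $\phi$ and $C_0$, such that for every $F$ and every bounded measurable $g$, with probability at least $1-n^{-2}$,*

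$$\operatorname{osc}(\tilde g-g)\le C\inf_{m\ge m_0}\Big\{d_m(g)+\omega_F\Big(\frac{C2^m\log n}{n}\Big)\Big\}+Cn^{-l}. \tag{3.1}$$

*In addition, $\|\tilde g-g\|\le\operatorname{osc}(\tilde g-g)+|\operatorname{med}_i\epsilon_i|$. Under (A1), the last term is $O_p(n^{-1/2})$.*

For smoothness $s$, define

$$r_n=r_n(s,F)=\inf\Big\{\theta>0:\ \theta^{1/s}D_F(\theta)\ge\frac{\log n}{n}\Big\}. \tag{3.2}$$

**Theorem 3.3** *Suppose that (A3) and (A4) hold. Fix $F$, $0<s\le l$ and $R>0$.*

(i) (*Rate of convergence*) *We have $r_n=O\{(\log n/n)^{s/(2s+1)}\}$. For a constant $C$ and all large $n$,*

$$\sup_{g\in\Sigma(s,R)}P\{\operatorname{osc}(\tilde g-g)>Cr_n\}\le n^{-2}.$$

*If (A1) also holds, then, uniformly over $\Sigma(s,R)$,*

$$\sup_{t\in[0,1]}|\tilde g(t)-g(t)|=O_p(r_n+n^{-1/2}).$$

*For $s<l$, the same bounds hold over balls of $\mathcal H^{s+1/2}$.*

(ii) (*Optimality for the given error law*) *Under (A6), there is $c>0$ such that*

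$$\inf_{\bar g}\ \sup_{g\in\Sigma(s,R)}P\{\operatorname{osc}(\bar g-g)\ge cr_n\}\to1.$$

*The infimum is over all estimators, including those that use $F$, $s$ and $R$.*

*Remark 3.4* The following laws, centered at their medians, satisfy (A1) and (A6). For each of them $D_F\asymp H^2$ near zero by Lemma 4.3, and the order of $H^2$ follows by direct integration.

| Error law | Order of $D_F(\theta)$ | Order of $r_n$ |
|---|---|---|
| Normal, Laplace, Cauchy | $\theta^2$ | $(\log n/n)^{s/(2s+1)}$ |
| Symmetric triangular | $\theta^2\log(1/\theta)$ | $n^{-s/(2s+1)}$ |
| Gamma with shape $\alpha\in(0,2)$ | $\theta^\alpha$ | $(\log n/n)^{s/(\alpha s+1)}$ |
| Uniform, exponential, Pareto | $\theta$ | $(\log n/n)^{s/(s+1)}$ |

For a Lipschitz signal and the laws in the last row, $\|\tilde g-g\|=O_p\{(\log n/n)^{1/2}\}$. The rate displayed in [1] is $n^{-1/3}\log n$, and Stone's rate is $(\log n/n)^{1/3}$.

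*Remark 3.5* Since $\operatorname{osc}(v)\le2\|v\|$, under (A1) and (A6) the estimator is also minimax in the supremum norm over $\Sigma(s,R)$ whenever $r_n\gtrsim n^{-1/2}$. This covers all $s\le l$ when the Fisher information is finite. It covers all $s\le1$ when $f$ is log-concave, because $f$ then has bounded variation and $D_F(\theta)=O(\theta)$. We claim no optimality when (A6) fails, and no lower bound over Sobolev balls.

The term $n^{-1/2}$ is the price of identifying the level through the median of an unknown law. Let $F$ satisfy (A1), and let $w$ be bounded, continuous and strictly increasing, with $Ew(\epsilon_1)=0$. The law $(1+n^{-1/2}w)\,dF$ has a median of exact order $n^{-1/2}$, and it satisfies (A1) after centering. Its squared Hellinger distance from $F$ is $O(1/n)$. Hence $n$ observations cannot consistently separate the two resulting models, whose signals differ by that median.

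## 4 Technical proofs

Four lemmas precede the proofs of the theorems. Write $h=2^{-m}$ and $N=nh$. The constants $c,C$ may change from line to line.

**Lemma 4.1** *Suppose that (A3) holds.*

(i) *$E_m(t,x)=2^m\sum_ke_k(t)e_k(x)$, with $O(2^m)$ functions $e_k$. These are uniformly bounded, each is supported in an interval of length $qh$, and a bounded number of them are nonzero at any point. Moreover, $1\le\Lambda<\infty$, and (2.2) holds for some $K$.*

(ii) *If $g\in\Sigma(s,R)$ and $s\le l$, then $d_m(g)\le CRh^s$. If $s<l$, the same holds on the ball of radius $R$ in $\mathcal H^{s+1/2}$.*

*Proof* Divide the generators of $V_m$ into those supported in $[0,1]$, those cut at $0$, and those cut at $1$. The three groups are mutually orthogonal in $L^2[0,1]$. Orthonormalize the two boundary groups, discarding dependent elements. After rescaling, this operation does not depend on $m$.

This gives the representation. It also gives $|e_k(t)-e_k(t')|\le\varpi(|t-t'|/h)$ for a fixed modulus of continuity $\varpi$. Apply this to $u-u(0)=P_m(u-u(0))$ to get

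$$|u(t)-u(t')|\le C\varpi(|t-t'|/h)\operatorname{osc}(u).$$

This proves (i).

For (ii), note that $P_m$ is local, is bounded in $\|\cdot\|$, and reproduces polynomials of degree less than $l$. It therefore suffices to approximate $g$ by such polynomials within $CRh^s$ on intervals of length $2qh$. In the Hölder case, Taylor's formula does this.

In the Sobolev case, Fourier inversion and the Cauchy–Schwarz inequality bound the $l$th differences of step $a$ by

$$CR\Big(\int\min(1,|a\xi|)^{2l}|\xi|^{-2s-1}d\xi\Big)^{1/2}\le CR|a|^s.$$

Whitney's theorem bounds the error of best polynomial approximation on an interval by a constant times the largest $l$th difference there. This finishes the proof. □

For the analysis of (2.1), put

$$S(t,\theta)=\sum_iw_i(t)\big(1\{y_i>g(t)+\theta\}-\tfrac12\big),\qquad \mu(t,\theta)=ES(t,\theta),$$

and $Z(t)=\frac12\sum_iw_i(t)\operatorname{sign}(\epsilon_i)$.

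**Lemma 4.2** *Suppose that (A1)–(A5) hold, and fix $A>0$. With probability tending to one,*

$$\|Z\|+\sup_{t,\ \theta\in\mathbb R}|S-\mu|\le C\rho,\qquad \sup_{t,\ |\theta|\le A(\rho+\Delta)}|S-\mu-Z|\le C_A\,\rho(\rho+\Delta)^{1/2}.$$

*Proof* We have $w_i(t)=\sum_ke_k(t)c_{ki}$, where $c_{ki}=2^m\int_{A_i}e_k$. These coefficients satisfy $|c_{ki}|\le C/N$ and $\sum_i|c_{ki}|\le C$. Hoeffding's inequality and a union bound over $k$ give $\|Z\|\le C\rho$ with probability tending to one.

Fix $k$ and a point $z_k$ in the support of $e_k$. Put

$$\zeta_i(a)=1\{y_i-g(z_k)>a\}-1\{\epsilon_i>0\},\qquad W_k(a)=\sum_ic_{ki}\big(\zeta_i(a)-E\zeta_i(a)\big).$$

Then

$$S(t,\theta)-\mu(t,\theta)-Z(t)=\sum_ke_k(t)W_k\big(\theta+g(t)-g(z_k)\big).$$

If $|a|\le b$ and $c_{ki}\ne0$, then $\zeta_i(a)$ vanishes unless $\chi_i=1\{|\epsilon_i|\le b+C\Delta\}$ equals one. Let $p\ge\max(E\chi_1,\rho^2)$.

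Symmetrize with independent signs $\sigma_i$. Given the data, $\sum_i\sigma_ic_{ki}\zeta_i(a)$ is the difference of two partial sums of the variables $\sigma_ic_{ki}\chi_i$. One is taken in the order of the $y_i$, and the other in the order of the $\epsilon_i$. Symmetrization, the Cauchy–Schwarz inequality and Lévy's maximal inequality give, for $0<x\le N$,

$$E\exp\Big(x\sup_{|a|\le b}|W_k(a)|\Big)\le4\prod_i\big\{1+p(\cosh(4xc_{ki})-1)\big\}\le4e^{Cpx^2/N}.$$

Take $x=(Nm/p)^{1/2}$. The supremum then exceeds $B\rho\sqrt p$ with probability at most $4e^{-(B-C)m}$. For large $B$, the sum of these probabilities over $k$ tends to zero.

The first claim follows with $b=\infty$ and $p=1$. The second follows with $b$ and $p$ suitable multiples of $\rho+\Delta$. □

**Lemma 4.3**

(i) *For every $F$, the function $D_F$ is nondecreasing and bounded by $2$. Also, $D_F(\theta)\ge c_F\theta^2$ for $0<\theta\le1$, with $c_F>0$.*

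(ii) *If $F$ has a density, then $D_F\le2H^2$. Condition (A6) holds in the three cases listed in Remark 3.1.*

*Proof* For $\psi\in\Psi$, put

$$a_\psi=E\{\psi(\epsilon_1+\theta)-\psi(\epsilon_1)\},\qquad b_\psi=E\{\psi^2(\epsilon_1+\theta)+\psi^2(\epsilon_1)\}. \tag{4.1}$$

Then $D_F(\theta)=\sup_\psi(2a_\psi-b_\psi)$. Monotonicity and the bound $2$ are clear from the definition of $D_F$.

Let $p=F(x)-F(x-\theta)$. Take $\psi=p$ on $(x,\infty)$ and $\psi=-p$ elsewhere. This gives $D_F(\theta)\ge2p^2$. A fixed bounded interval has mass at least $1/2$ and is covered by $O(1/\theta)$ intervals of length $\theta$. So $p\ge c\theta$ for some $x$, which proves (i).

Write $f_\theta=f(\cdot-\theta)$. Pointwise maximization over $\psi$ gives

$$D_F(\theta)\le\int\frac{(f_\theta-f)^2}{f_\theta+f},$$

and this integral lies between $H^2(\theta)$ and $2H^2(\theta)$. We check (A6) in each of the three cases.

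If $f$ is log-concave, the pointwise maximizer $(f_\theta-f)/(f_\theta+f)$ is nondecreasing on $\{f_\theta+f>0\}$. It extends to a member of $\Psi$, so $D_F\ge H^2$.

If the Fisher information $I$ is finite, then $H^2(\theta)\le I\theta^2/4$, and (i) gives (A6).

Finally, suppose that $f$ is carried by $[x_0,\infty)$ and is nonincreasing there. Then

$$H^2(\theta)\le\int|f_\theta-f|=2F(x_0+\theta).$$

The choice $\psi=-1_{(-\infty,x_0+\theta)}$ gives $D_F(\theta)\ge F(x_0+\theta)$. A left half-line is handled by reflection. □

**Lemma 4.4** *There is an absolute constant $C_1$ such that, for every $F$, with probability at least $1-n^{-2}$,*

$$0\le U_{jk}(\epsilon)\le\omega_m:=\omega_F(C_1\log n/n_m)\qquad\text{for all }m\in\mathcal M\text{ and all }j,k. \tag{4.2}$$

*Proof* Fix $m$ and $j\ne k$, and put $M=2n_m\le n$.

*The lower bound.* Order the pooled errors of the two bins, breaking ties at random. Record the labels as $\xi\in\{-1,1\}^M$, with $+1$ for bin $k$. Then $\xi$ is distributed as a vector of independent fair signs conditioned to have sum zero. The conditioning event has probability at least $1/(M+1)$.

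Let $\Pi$ be the Euclidean projection onto the cone of nondecreasing vectors. By (2.3),

$$T(\epsilon^{(k)},\epsilon^{(j)})\le\sup_{v_1\le\dots\le v_M}\sum_i(2\xi_iv_i-v_i^2)=|\Pi\xi|_2^2.$$

The min–max formula for isotonic regression gives

$$\min_{b\ge i}\frac{\xi_1+\dots+\xi_b}{b}\le(\Pi\xi)_i\le\max_{a\le i}\frac{\xi_a+\dots+\xi_M}{M-a+1}.$$

Consider unconditioned signs. As in standard risk bounds for isotonic regression [19], Doob's inequality for reverse martingales yields

$$E(\Pi\xi)_i^2\le\frac4i+\frac4{M-i+1}.$$

Thus $E|\Pi\xi|_2^2\le8(1+\log n)$, and a median of $|\Pi\xi|_2$ is at most $6\sqrt{\log n}$.

The function $|\Pi\xi|_2$ is the supremum of $\langle\xi,v\rangle$ over nondecreasing $v$ with $|v|_2\le1$. It is therefore convex and 1-Lipschitz. Talagrand's inequality [20] states that such a function of independent signs exceeds its median by $x$ with probability at most $4e^{-x^2/16}$.

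Take $x=10\sqrt{\log n}$ and restore the conditioning. We obtain

$$P\{T(\epsilon^{(k)},\epsilon^{(j)})>\lambda\}\le8n^{-5}.$$

Outside this event, monotonicity of $T$ gives $U_{jk}(\epsilon)\ge0$.

*The upper bound.* Put $z=C_1\log n/n_m$. We may assume that $\omega_m<\infty$. Take $\theta>\omega_m$, and choose $\psi\in\Psi$ with $2a_\psi-b_\psi>z$ in (4.1).

Using $\psi/2$ in (2.3) bounds $T(\epsilon^{(k)}+\theta,\epsilon^{(j)})$ from below by a sum of $n_m$ i.i.d. variables. They are bounded in absolute value by $5/2$, and their mean is

$$\bar\mu=a_\psi-b_\psi/4>z/2+b_\psi/4.$$

Their variance is at most $25b_\psi/16\le7\bar\mu$. By Bernstein's inequality, the sum exceeds $n_m\bar\mu/2$ with probability at least $1-e^{-cn_m\bar\mu}$, for an absolute constant $c$.

For large $C_1$, we have $n_m\bar\mu/2>\lambda$ and $e^{-cn_m\bar\mu}\le n^{-5}$. Hence $P\{U_{jk}(\epsilon)>\theta\}\le n^{-5}$. Now let $\theta\downarrow\omega_m$.

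There are at most $2n^2$ triples $(m,j,k)$. The total failure probability is at most $18n^{-3}$, which is at most $n^{-2}$ when $\mathcal M$ is not empty. □

*Proof of Theorem 3.1* (i) If $w_i(t)\ne0$, then $|g(t_i)-g(t)|\le C\Delta$. Also, $\sum_iw_i(t)=1$ and $\sum_i|w_i(t)|\le\Lambda$.

Fix $\theta_0>0$ so small that (A1) applies on $[-2\theta_0,2\theta_0]$ and $\Lambda\delta_f(2\theta_0)\le f(0)/2$. Since $\mu(t,0)=f(0)\beta(t)$, for large $n$ and $|\theta|\le\theta_0$ we have

$$|\mu(t,\theta)-f(0)\beta(t)+f(0)\theta|\le\Lambda|\theta|\,\delta_f(|\theta|+C\Delta)\le f(0)|\theta|/2. \tag{4.3}$$

We first locate the global minimizers, without using convexity. The criterion in (2.1) at $g(t)+\theta$, minus its value at $g(t)$, equals $-2\int_0^\theta S(t,x)\,dx$. Because $\int|F(x+a)-F(x)|\,dx=|a|$, Lemma 4.2 bounds this difference from below by

$$2\int_0^\theta\big(F(x)-\tfrac12\big)dx-C\Delta-C\rho|\theta|.$$

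For $|\theta|\ge\theta_0$, the integral is at least $c|\theta|$. Thus every minimizer $\hat\theta=\hat g_m(t)-g(t)$ satisfies $|\hat\theta|<\theta_0$.

At a minimizer, $S(t,\hat\theta)\le0\le S(t,\hat\theta-)$. Since $\mu(t,\cdot)$ is continuous there, Lemma 4.2 gives $|\mu(t,\hat\theta)|\le C\rho$. By (4.3) and $\|\beta\|\le C\Delta$,

$$|\hat\theta|\le C(\rho+\|\beta\|)\le C(\rho+\Delta). \tag{4.4}$$

The same sign change and the second bound of Lemma 4.2 now give

$$|\mu(t,\hat\theta)+Z(t)|\le C\rho(\rho+\Delta)^{1/2}.$$

Substituting (4.3) and (4.4) proves (i).

(ii) The upper bound is (4.4). For the lower bound, take points $t$ spaced $(2q+1)h$ apart. For large $n$, their weight vectors have disjoint supports. At least half of these supports contain at most $CN$ indices. At the corresponding points, $\sum_iw_i(t)^2\asymp1/N$ by the Cauchy–Schwarz inequality.

We use Kolmogorov's converse exponential inequality [21, Lemma 8.1]. Consider a sum of independent centered variables, each bounded by $a$, with total variance $b^2$. It exceeds $x$ with probability at least $e^{-x^2/b^2}$, provided that $x/b$ is large enough and $xa/b^2$ is small enough.

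Hence, for small fixed $c$, we have $P\{Z(t)>cf(0)\rho\}\ge2^{-m/2}$ at each selected point. By symmetry of $Z(t)$,

$$P\{|\beta(t)+Z(t)/f(0)|>c\rho\}\ge2^{-m/2}.$$

These events are independent, and their number is of order $2^m$. So $\|\beta+Z/f(0)\|\ge c\rho$ with probability tending to one. This norm is also at least $\|\beta\|-C\rho$. The two bounds, together with (i), prove the lower bound.

It remains to bound $\beta$. We have

$$\|\beta\|\le C\sup_{|t-t'|\le Ch}|g(t)-g(t')|.$$

For $g\in\mathcal H^\nu$, this is at most

$$C\Big\{\int\min(1,h^2\xi^2)(1+|\xi|)^{-2\nu}d\xi\Big\}^{1/2}=O(\eta_m).$$

In the smooth case, the function $x\mapsto\frac12-F(g(t)-g(x))$ vanishes at $t$. Its Hölder norm of order $s$ is bounded near $t$, uniformly in $t$. Replacing the sum in $\beta(t)$ by the integral against $E_m(t,x)$ costs $O(1/n)$. Taylor's formula and polynomial reproduction bound that integral by $Ch^s$. □

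*Proof of Theorem 3.2* We work on the event (4.2). The rest of the argument is deterministic, so it applies to data-dependent fits.

*Step 1: the bin comparisons.* Fix $m\in\mathcal M$ and $u\in V_m$. Write $v=g-u$ and $d_m=d_m(g)$. Let $\Omega$ be the largest oscillation of $v$ within a bin. Apply (2.2) to the difference between $u$ and a best approximation of $g$ in $V_m$. This gives

$$\Omega\le\frac{\operatorname{osc}(v)}{32\Lambda}+4d_m. \tag{4.5}$$

For $j\ne k$, monotonicity and shift invariance of $T$ imply

$$\inf_{I_j}v-\sup_{I_k}v\le U_{jk}(y-u)-U_{jk}(\epsilon)\le\sup_{I_j}v-\inf_{I_k}v. \tag{4.6}$$

Consequently, for $t\in I_j$ and $t'\in I_k$,

$$-2\Omega\le U_{jk}(y-u)-\{v(t)-v(t')\}\le\omega_m+2\Omega. \tag{4.7}$$

This also holds trivially for $j=k$.

The left side of (4.7) gives $\operatorname{osc}(v)\le Q(u)+2\Omega$. Combining this with (4.5), and using the right side of (4.6), we obtain

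$$\operatorname{osc}(g-u)\le2Q(u)+16d_m,\qquad Q(u)\le\omega_m+\operatorname{osc}(g-u). \tag{4.8}$$

The first inequality does not involve $F$. It remains valid when $\omega_m=\infty$.

*Step 2: contraction.* By (4.7),

$$\sum_jU_{j1}(y-u)1_{I_j}=v-v(0)+e,\qquad \|e\|\le\omega_m+2\Omega.$$

Since $P_m$ reproduces $u$ and the constants, (2.5) gives

$$g-u^+=g-P_mg+v(0)-P_me.$$

Now $\|g-P_mg\|\le(1+\Lambda)d_m$ and $\|P_me\|\le\Lambda\|e\|$. By (4.5),

$$\operatorname{osc}(g-u^+)\le\tfrac18\operatorname{osc}(g-u)+C(\omega_m+d_m).$$

Together with (4.8), this yields

$$Q(u^+)\le\tfrac14Q(u)+C(\omega_m+d_m).$$

When the iteration stops, either $Q(u)\le n^{-l}$ or $Q(u^+)>Q(u)/2$. In both cases,

$$Q_m\le C(\omega_m+d_m)+n^{-l}. \tag{4.9}$$

*Step 3: choice of resolution.* The sequence $d_m$ is nonincreasing. For $m'\ge m$, (4.8) therefore gives

$$\operatorname{osc}(u_m-u_{m'})-2Q_{m'}\le2Q_m+32d_m.$$

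Thus $\Gamma_{\hat m}\le\Gamma_m\le4Q_m+32d_m$ for every $m\in\mathcal M$.

If $\hat m\ge m$, then $\operatorname{osc}(g-u_{\hat m})\le\Gamma_{\hat m}+16d_m$. If $\hat m<m$, then

$$\operatorname{osc}(g-u_{\hat m})\le\operatorname{osc}(g-u_m)+\Gamma_{\hat m}+2Q_m.$$

By (4.8) and (4.9), in either case

$$\operatorname{osc}(g-\tilde g)\le C(d_m+\omega_m+n^{-l})\qquad\text{for every }m\in\mathcal M.$$

Condition (A4) gives $n_m+1\ge n/(C_0K2^m)$. Hence $\omega_m\le\omega_F(C2^m\log n/n)$ for $m\in\mathcal M$. For $m\notin\mathcal M$ and large enough $C$, we have $C2^m\log n/n\ge2$, so the corresponding term in (3.1) is infinite. This proves (3.1).

*Step 4: the level.* Let $v=g-u_{\hat m}$. The median in (2.6) lies between $\operatorname{med}_i\epsilon_i+\inf v$ and $\operatorname{med}_i\epsilon_i+\sup v$. This gives the bound for $\|\tilde g-g\|$. Under (A1), Hoeffding's inequality gives $\operatorname{med}_i\epsilon_i=O_p(n^{-1/2})$. □

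*Proof of Theorem 3.3* (i) By Lemma 4.3(i), for large $n$,

$$\Big(\frac{\log n}{2n}\Big)^s\le r_n\le C\Big(\frac{\log n}{n}\Big)^{s/(2s+1)}. \tag{4.10}$$

Choose $m$ with $Ar_n^{1/s}\le2^{-m}<2Ar_n^{1/s}$, where $A$ is a large constant. Then $m\ge m_0$ for large $n$, and (3.2) gives

$$D_F(2r_n)\ge\frac{\log n}{n(2r_n)^{1/s}}>\frac{C2^m\log n}{n}.$$

So the term $\omega_F$ in (3.1) is at most $2r_n$. Lemma 4.1(ii) gives $d_m(g)=O(r_n)$, and (4.10) gives $n^{-l}=O(r_n)$. Theorem 3.2 now proves (i).

(ii) We use independent bumps, as in Korostelev's lower bound [22]. We compare them by Hellinger affinities, because the shifted error laws may have different supports.

Let $M=\lceil(ar_n^{1/s})^{-1}\rceil$, where $a>0$ is a small constant. Take a smooth function $\chi$ supported in $(0,1)$, with $0\le\chi\le1$ and $\chi(1/2)=1$. For $\sigma\in\{0,1\}^M$, put

$$g_\sigma(t)=bM^{-s}\sum_{j=1}^M\sigma_j\,\chi(Mt-j+1).$$

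For small fixed $b$, all these functions lie in $\Sigma(s,R)$, and $cr_n\le bM^{-s}\le r_n/2$.

Since $g_\sigma(0)=0$, the inequality $\operatorname{osc}(\bar g-g_\sigma)<bM^{-s}/2$ allows every $\sigma_j$ to be recovered from $\bar g((j-\frac12)/M)-\bar g(0)$. It suffices to show that, under the uniform prior on $\sigma$, every rule recovers $\sigma$ with probability tending to zero.

At least $M/2$ of the intervals $((j-1)/M,j/M)$ contain at most $2n/M$ design points. By (A6), monotonicity of $D_F$ and (3.2), the squared Hellinger distances between $\sigma_j=0$ and $\sigma_j=1$, summed over the observations in such an interval, are at most

$$\frac{2n}{M}\,C_FD_F(r_n/2)\le C'a\log n,$$

where $C'$ does not depend on $a$.

Each of these distances tends to zero, uniformly, and $1-x/2\ge e^{-x}$ for $0\le x\le1$. So the affinity between the two laws on the interval is at least $n^{-C'a}$. The inequality $\int\min(p_0,p_1)\ge\frac12(\int\sqrt{p_0p_1})^2$ then shows that the Bayes error for $\sigma_j$ is at least $\frac14n^{-2C'a}$.

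The prior and the likelihood factorize over the intervals. The largest probability of recovering all of $\sigma$ is therefore at most

$$\Big(1-\tfrac14n^{-2C'a}\Big)^{M/2}.$$

By (4.10), $M\ge n^{1/(2s+2)}$ for large $n$. Choosing $a$ with $2C'a<1/(2s+2)$ makes this probability tend to zero. □
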